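# The Power of Intermediate States Grows Every Second Stage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Fang showed that a principal who can pay or terminate at an intermediate state may earn much more than one who contracts on outcomes alone. For two stages with $n$ actions each, counted over all states of the stage, their results place the largest possible advantage between $\Omega(n)$ and $O(n^2)$. We extend their model to any fixed number $H\ge2$ of stages and determine the advantage up to constants depending on $H$. It is $\Theta(n^{(H+1)/2})$ for odd $H$ and $\Theta(n^{H/2}\log n)$ for even $H$. The same expression gives the worst-case ratio of welfare to linear-contract profit, and of pay-halfway profit to terminate-halfway profit. Our lower-bound instances have only two outcomes. For stages of unequal, sufficiently large sizes, we determine these ratios up to a logarithmic factor.

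**Keywords:** Contract Design

## 1 Introduction

A principal who delegates a task rarely sees what the agent does. The classical remedy is to make payment depend on the outcome. When payments must be nonnegative, however, this may leave most of the surplus with the agent. Many tasks pass through observable checkpoints, and a contract that uses them may recover some of that surplus.

Zhang and Fang [11] formalize this with a two-stage delegation process and two contracts. A *pay-halfway* contract attaches transfers to intermediate states, and a *terminate-halfway* contract stops the process at selected states. With $N_1$ initial actions, $S$ intermediate states and $N_2$ final actions per state, they show that welfare is at most $O(SN_1N_2)$ times the profit of a standard contract. This limits the advantage of both new contracts. Their examples achieve an advantage linear in the total number of actions.

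Their upper bound counts the breakpoints of the agent's response to linear contracts. With $H$ stages of $n$ actions each, the same argument gives $n^H$. We ask how far this bound can be improved, and what a further stage adds to the worst-case value of intermediate information.

### 1.1 Main Results

The *width* of a stage is its number of actions, summed over its states. We write WEL for the maximal welfare. We write Linear, Standard, Pay and Terminate for the optimal profits in the four contract classes.

**Main Result.** *Fix $H\ge2$. Over $H$-stage processes with positive welfare and all widths at most $n$, the supremum of each of the ratios*

$$
\frac{\mathrm{WEL}}{\mathrm{Linear}},\quad
\frac{\mathrm{WEL}}{\mathrm{Standard}},\quad
\frac{\mathrm{Pay}}{\mathrm{Standard}},\quad
\frac{\mathrm{Terminate}}{\mathrm{Standard}},\quad
\frac{\mathrm{Pay}}{\mathrm{Terminate}}
\tag{1}
$$

*is $\Theta(n^{(H+1)/2})$ if $H$ is odd and $\Theta(n^{H/2}\log n)$ if $H$ is even, as $n\to\infty$. The constants depend only on $H$.*

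| Stages | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| Bound from counting breakpoints | $n^2$ | $n^3$ | $n^4$ | $n^5$ | $n^6$ |
| True order | $n\log n$ | $n^2$ | $n^2\log n$ | $n^3$ | $n^3\log n$ |

Our theorems also give the following.

- **Two stages.** The bound $O(SN_1N_2)$ improves to $2(N_1+SN_2\ln(2N_1))$, and the logarithm cannot be removed in general.
- **Unequal widths.** For widths $n_1,\dots,n_H$, put
$$A_k=n_1\cdots n_k,\qquad B_k=n_{k+1}\cdots n_H,\qquad \Phi=\min_{1\le k\le H}\max\{A_k,B_k\},$$
with empty products equal to $1$. If $H$ is fixed and every width exceeds a constant depending on $H$, each supremum lies between $\Omega(\Phi)$ and $O(\Phi\log\Phi)$.
- **Paying versus terminating.** It is shown in [11] that paying can be strictly better than terminating. We show that this advantage can be of the same order as the entire worst-case welfare gap.

### 1.2 Related Works

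**Contracts Without States.** Dütting, Roughgarden and Talgam-Cohen [6] prove that linear contracts obtain a $1/n$ share of welfare with $n$ actions, and that this is tight. Our one-layer building block is a variant of their geometric example. Guruganesh, Schneider and Wang [8] prove a $\Theta(n\log T)$ gap for $T$ equally likely types with common costs. Castiglioni, Marchesi and Gatti [3] study general type distributions. We use the upper-envelope view of linear contracts from [6, 8].

For combinatorial actions with subadditive rewards, Dütting et al. [5] and Deng, Li and Liu [4] charge welfare to individual actions instead of breakpoints. One step of our upper bound resembles their argument.

**Contracts With Sequential Actions.** Contracts in Markov decision processes are studied from the viewpoints of computation and learning in [2, 9]. Ezra, Feldman and Schlesinger [7] consider a search model with $n$ independent actions and $m$ outcomes. They place the gap between optimal and linear contracts between $\Omega(n)$ and $O(n^2m)$, with the upper bound again obtained by counting breakpoints. The closest work is [11]. We are not aware of an earlier determination of the ratios (1) for each horizon.

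**Related Constructions.** Pairs of interleaved staircases built from minima and sums appear in the work of Allamigeon et al. [1] on central paths. Our setting additionally requires steps of equal height. Adding one efficient action that leads to its own state is an idea from [11]. Section 6 uses a cost transformation that is a form of potential-based shaping [10].

## 2 Setup

### 2.1 Model

An $H$-stage process has finite state sets $\mathcal S_1=\{s_0\},\mathcal S_2,\dots,\mathcal S_H$ and a finite set $\mathcal S_{H+1}$ of outcomes. Outcome $o$ gives the principal a reward $r_o\ge0$.

Each state has its own finite set of actions, including a *null* action of cost zero. An action $a$ in stage $h$ costs $c_a\ge0$ and leads to $s'\in\mathcal S_{h+1}$ with probability $F_{a,s'}$. States and outcomes are observable, while actions are hidden. The model of [11] is the case $H=2$, with widths $n_1=N_1$ and $n_2=SN_2$.

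A *profile* selects one action at each state. Its welfare is its expected reward minus its expected cost, and WEL is the largest welfare of a profile.

### 2.2 Contracts and Agent's Behavior

We use the contract classes of [11].

- A **standard** contract pays $t_o\ge0$ on outcome $o$.
- A **linear** contract has $t_o=(1-\beta)r_o$, where $\beta\in[0,1]$ is the principal's share.
- A **pay-halfway** contract adds nonnegative transfers at states of stages $2,\dots,H$ to a standard contract.
- A **terminate-halfway** contract adds a set $\mathcal T$ of such states to a standard contract. Reaching $\mathcal T$ ends the process with no reward and no transfer. Costs already incurred remain with the agent.

The agent maximizes expected payment minus expected cost, and ties go to the principal. By backward induction, history-dependent strategies do no better than profiles, either for the agent or for welfare.

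Null actions guarantee the agent nonnegative utility, so profit never exceeds the welfare generated. Termination cannot raise welfare above WEL, because continuing with null actions is free. Hence

$$\mathrm{Linear}\le\mathrm{Standard}\le\mathrm{Pay},\ \mathrm{Terminate}\le\mathrm{WEL}.\tag{2}$$

### 2.3 Circuits and Ramps

We describe our instances by circuits. A *circuit of depth $H$* has layers $1,\dots,H$ of gates, followed by a layer with two inputs $u,v\ge0$. Layer 1 consists of the output gate.

Each gate computes the minimum of one or more *forms*. A form is a nonnegative linear combination of nodes in the next layer. The *width* of a layer is its total number of forms. A *copy gate* has a single form, which repeats one node. Gates will become states, and forms will become actions.

Every node computes a function of $(u,v)$ that is continuous, piecewise linear, concave, nondecreasing and homogeneous of degree one. If the output is $G(u,v)$, we say that the circuit computes $g(x)=G(1,x)$.

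Such a function is a **ramp of height $M\ge1$** if

$$g(0)=0,\qquad g(x)=M\ \text{ for }x\ge1,\qquad \Delta(g):=\sup_{x>0}\bigl(g(2x)-g(x)\bigr)<2.$$

The height will be the welfare, and $\Delta(g)$ will control the standard profit.

## 3 Upper Bound Results

**Theorem 1.** *For every process with widths at most $n_1,\dots,n_H$ and every $k\in[H]$,*

$$\mathrm{WEL}\le 2\bigl(A_k+B_k\ln(2A_k)\bigr)\cdot\mathrm{Linear}.$$

*Proof Sketch.* Welfare is the integral over $\beta$ of the induced reward. The stages after $k$ split $[0,1]$ into at most $B_k$ intervals, and we spend a logarithm on the right-hand portion of each. The remainder is charged to the at most $A_k$ sequences of first $k$ actions. Each sequence contributes at most Linear in the last interval where it is used, and little before that. Appendix A gives the proof.

By (2), Theorem 1 bounds all five ratios in (1). Taking $k=\lceil H/2\rceil$ gives the upper bounds of the Main Result. Taking the index that defines $\Phi$ gives $2\Phi(1+\ln(2\Phi))$. Taking $H=2$ and $k=1$ gives the two-stage bound.

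## 4 Pay-halfway Contract

We first build tall ramps with narrow circuits.

**Theorem 2.** *Let $H\ge2$.*

*(a) Let $n\ge H+11$ and $m=\lfloor n/4\rfloor$. Some circuit of depth $H$ with all widths at most $n-3$ computes a ramp of height*

$$m^{(H+1)/2}\quad(H\text{ odd}),\qquad m^{H/2}\lfloor\log_2m\rfloor\quad(H\text{ even}).$$

*(b) There is a constant $C_H$ such that, whenever all $n_h\ge C_H$, some circuit of depth $H$ with widths at most $n_h-3$ computes a ramp of height at least $\Phi/(2C_H)^H$.*

*Proof Sketch.* One layer gives height $m$, and two layers give height $m\lfloor\log_2m\rfloor$. We then multiply the height of any ramp by $m$ using two extra layers. A new last layer produces two staircases whose ratio sweeps through $(0,1]$ a total of $m$ times. Fed these inputs, the old circuit traces its ramp $m$ times, at widely separated magnitudes. A new first layer rescales the copies to equal height and stacks them. Appendix B.1 gives the proof.

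**Theorem 3.** *Suppose a circuit of depth $H\ge2$ with widths $w_h$ computes a ramp of height $M$. Then there is an $H$-stage process with two outcomes and widths at most $w_h+2$ in which*

$$\mathrm{Pay}=\mathrm{WEL}=M,\qquad \mathrm{Standard}\le5.$$

*Proof Sketch.* We choose costs so that the agent's utility under share $\beta$ is $M-g(\beta)$. The bound on $\Delta(g)$ then keeps every standard contract's profit small. One further initial action has welfare $M$ and leads to a state of its own, where the principal can reimburse its cost. Appendix B.2 gives the proof.

**Remark.** For $H=2$ the instance has $S=m+3$ states and $N_1\le2m$ initial actions. After duplicating actions where necessary, it has $N_2=2$. Its ratio is at least $m\lfloor\log_2m\rfloor/5$. Thus a bound of $O(N_1+SN_2)$ is false in the original model of [11].

## 5 Terminate-halfway Contract

**Theorem 4.** *In the process of Theorem 3, $\mathrm{Terminate}=M$.*

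*High-Level Idea.* The principal terminates every second-stage state except the one reached by the added action, and pays that action's cost on success. Appendix B.2 gives the proof.

**Remark.** Both contracts use only the first checkpoint. The later stages serve to make outcome-based incentives expensive.

## 6 Relationship Between Pay-halfway and Terminate-halfway Contracts

The two contracts perform equally well on the preceding instance. A modification removes the benefit of termination while preserving the benefit of payment.

**Theorem 5.** *Under the hypothesis of Theorem 3, there is an $H$-stage process with two outcomes and widths at most $w_h+3$ in which*

$$\mathrm{Pay}\ge M-\tfrac14,\qquad \mathrm{Terminate}\le5.$$

*Proof Sketch.* We add slight noise to the transitions. We then greatly increase rewards and costs while preserving the welfare of each profile, and move unavoidable costs to earlier stages. Any risk of termination now destroys more than the whole surplus. Reimbursing the added action still works. Appendix B.3 gives the proof.

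Theorems 2–5 and (2) give all the lower bounds stated in Section 1.1. The denominators are positive by Theorem 1.

## 7 Conclusion

For a fixed horizon and equal widths, the worst-case value of intermediate states gains one factor of $n$ for every two stages. Breakpoint counting can therefore be improved to roughly its square root, and no further.

We have not determined the logarithmic factor for unequal widths, or the worst case of $\mathrm{Terminate}/\mathrm{Pay}$. Our instances also use a number of states per stage that grows with $H$. Long processes with a bounded number of states per stage remain to be understood.

## A Upper Bound Results

*Proof of Theorem 1.* Write $W=\mathrm{WEL}$ and $P=\mathrm{Linear}$. Under share $\beta$, the agent's continuation values are

$$V_o(\beta)=(1-\beta)r_o,\qquad Q_a(\beta)=\sum_{s'}F_{a,s'}V_{s'}(\beta)-c_a,\qquad V_s(\beta)=\max_{a\text{ at }s}Q_a(\beta).$$

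These functions are continuous, piecewise linear and nonincreasing. Moreover, $V_{s_0}(0)=W$ and $V_{s_0}(1)=0$.

At each state, select the first maximizing action in some fixed order. This gives a best response for every $\beta$. We ignore the finitely many values of $\beta$ where the selection changes. The selected profile has expected reward $R(\beta)=-V_{s_0}'(\beta)$, so

$$W=\int_0^1R(\beta)\,d\beta,\qquad \beta R(\beta)\le P.\tag{3}$$

**The last $H-k$ stages.** Suppose all values in stage $h+1$ are affine on an interval. A state in stage $h$ with $N$ actions then has at most $N-1$ breakpoints inside it. Together, the states of stage $h$ cut the interval into at most $n_h$ pieces.

By induction there are points $0=z_0<\dots<z_J=1$, with $J\le B_k$, such that every $Q_a$ in stage $k$ is affine on each $I_j=(z_{j-1},z_j)$.

**The first $k$ stages.** A *prefix* is a sequence $\pi=(a_1,\dots,a_k)$ with $a_h$ in stage $h$. There are at most $A_k$ prefixes. Writing $s(a)$ for the state of action $a$, define

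$$p_\pi=\prod_{h<k}F_{a_h,s(a_{h+1})},\qquad \rho_\pi(\beta)=-p_\pi Q_{a_k}'(\beta)\ge0.$$

The function $\rho_\pi$ is constant on each $I_j$. Call $\pi$ *active* at $\beta$ if all its actions are selected at their states. Then $R(\beta)=\sum_{\pi\text{ active}}\rho_\pi(\beta)$.

Whenever $\pi$ is active at $\beta$, we claim that

$$\beta\rho_\pi(\beta)\le P,\qquad \int_0^\beta\rho_\pi(y)\,dy\le W.\tag{4}$$

The first inequality follows from (3). For the second, let $D_s=V_s(0)-V_s(\beta)\ge0$. If $a$ is selected at $s$, then

$$D_s\ge Q_a(0)-Q_a(\beta)=\sum_{s'}F_{a,s'}D_{s'}.$$

Iterating along $\pi$ gives $W\ge D_{s_0}\ge p_\pi\bigl(Q_{a_k}(0)-Q_{a_k}(\beta)\bigr)$, as claimed.

**Combining the two parts.** Let $\theta=1/(2A_k)$ and $E=\bigcup_j\bigl(I_j\cap(\theta z_j,z_j)\bigr)$. By (3),

$$\int_ER(\beta)\,d\beta\le B_kP\ln(1/\theta).$$

The set $I_j\setminus E$ has length $\max\{0,\theta z_j-z_{j-1}\}\le\theta|I_j|$.

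Fix a prefix $\pi$ that is active somewhere, and let $I_\ell$ be the last interval where this happens. On $I_\ell$, the function $\rho_\pi$ is constant and every active point satisfies $\beta\rho_\pi\le P$. Hence $\pi$ contributes at most $P$ to the integral of $R$ over $I_\ell$. By (4), its contribution on earlier intervals, outside $E$, is at most

$$\theta\int_0^{z_{\ell-1}}\rho_\pi(y)\,dy\le\theta W.$$

Summing over prefixes yields

$$W\le B_kP\ln(2A_k)+A_k(P+\theta W)=\bigl(A_k+B_k\ln(2A_k)\bigr)P+W/2.\qquad\blacksquare$$

## B Construction of Instances

### B.1 Tall Ramps

Throughout this subsection, $\Lambda$ is a large parameter and $b_i=\Lambda^{3i}$ for $i\ge1$. Limits are taken as $\Lambda\to\infty$, with everything else fixed.

**Lemma 1 (stacking).** *Let $g$ be a ramp of height $M$, and let $m\ge1$ be an integer. Suppose circuits compute functions $f_\Lambda$ with $f_\Lambda(0)=0$ and $f_\Lambda(y)=mM$ for $y\ge b_m$. Suppose also that*

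$$f_\Lambda(xb_i)\longrightarrow(i-1)M+g(x)\qquad\text{for all }i\in[m],\ x>0.$$

*Then, for large $\Lambda$, the function $x\mapsto f_\Lambda(b_mx)$ is a ramp of height $mM$, computed with the same widths as $f_\Lambda$.*

*Proof.* Rescaling the input changes only coefficients in the last layer, and it preserves $\Delta$. It therefore suffices to show $\Delta(f_\Lambda)<2$.

Choose $x_0\in(0,1)$ with $g(2x_0)<1$. The functions are monotone and their limits are continuous, so convergence is uniform for $x\in[x_0,2]$. Put $b_0=0$. We bound the increment $f_\Lambda(2y)-f_\Lambda(y)$ in three cases.

- If $x_0b_i\le y\le b_i$, the increment is at most $\Delta(g)+o(1)$.
- If $b_{i-1}\le y\le x_0b_i$, it is at most $f_\Lambda(2x_0b_i)-f_\Lambda(b_{i-1})=g(2x_0)+o(1)$.
- If $y\ge b_m$, it is zero.

The estimates are uniform in $y$, and $\max\{\Delta(g),1\}<2$. ∎

**Lemma 2 (one layer).** *For every integer $L\ge1$, the function*

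$$g_L(x)=\min\Bigl\{L,\ \min_{0\le d<L}\bigl(d+L2^{L-d}x\bigr)\Bigr\},$$

*where $d$ ranges over integers, is a ramp of height $L$ computed by one layer of width $L+1$.*

*Proof.* Constants are multiples of the input $u=1$. Clearly $g_L(0)=0$ and $g_L(x)=L$ for $x\ge1$.

If an index $d<L-1$ attains the minimum at $x$, then index $d+1$ shows that $g_L(2x)\le g_L(x)+1$. Otherwise $g_L(x)\ge L-1$, and the same inequality holds. Thus $\Delta(g_L)\le1$. ∎

**Lemma 3 (two layers).** *For all integers $m,L\ge1$, a circuit with widths at most $(2^{L+1}-1,\ 2m+1)$ computes a ramp of height $mL$.*

*Proof.* On input $(1,y)$, the second layer consists of a copy of $1$ and the gates $\varphi_j=\min\{1,y/b_j\}$ for $j\in[m]$.

For $0\le d<L$, put $p_d=2^{L-d}$. The output $f_\Lambda$ is the minimum of the constant $mL$ and the forms

$$T_{d,q}=(q-1)L+d+Lp_d\sum_{\substack{j\in[m]\\ j\equiv q\ (\mathrm{mod}\ p_d)}}\varphi_j,\qquad 0\le d<L,\quad q\in[p_d].$$

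There are $1+\sum_dp_d=2^{L+1}-1$ forms in total.

At $y=xb_i$, the gate $\varphi_j$ tends to $1$ if $j<i$, equals $\min\{x,1\}$ if $j=i$, and tends to $0$ if $j>i$. Let $i'$ be the least integer with $i'\ge i$ and $i'\equiv q\pmod{p_d}$. Exactly $(i'-q)/p_d$ positive integers below $i$ lie in this residue class. Therefore

$$T_{d,q}\longrightarrow(i'-1)L+d+\mathbf 1[i'=i]\,Lp_d\min\{x,1\}.$$

For each $d$, exactly one $q$ has $i'=i$. All forms with $i'>i$ have limit at least $iL$, with equality for $d=0$ and $q\equiv i+1\pmod{p_0}$. Hence $f_\Lambda(xb_i)\to(i-1)L+g_L(x)$.

At $y=0$ we have $T_{0,1}=0$. For $y\ge b_m$, all $\varphi_j$ equal $1$, and the same count with $i=m+1$ gives $T_{d,q}\ge mL$. Lemma 1 applies. ∎

**Lemma 4 (wrapping).** *Suppose a circuit with widths $(w_1,\dots,w_H)$ computes a ramp $g$ of height $M$. For every integer $m\ge1$, a circuit of depth $H+2$ with widths at most*

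$$(m+1,\ w_1+1,\dots,w_H+1,\ 2m+3)$$

*computes a ramp of height $mM$.*

*Proof.* Let $G$ be the output of the given circuit. Define

$$\tilde u=\sum_{j=1}^m\Lambda^j\min\{u,\Lambda v/b_j\},\qquad \tilde v=\sum_{j=1}^m\Lambda^j\min\{u,v/b_j\},$$

$$Z=G(\tilde u,\tilde v),\qquad f_\Lambda=\sum_{j=1}^m\min\{Mu,\ Z/\Lambda^j\}.$$

Each of the three sums has $m$ terms, and each term is the minimum of positive multiples of the same two variables. Each term switches branch at one value of the ratio of those variables. Such a sum is therefore a minimum of $m+1$ forms.

Place $\tilde u$ and $\tilde v$ in a new last layer, and place $f_\Lambda$ in a new first layer. Carry $u$ to the first layer with one copy gate in each other layer. This gives the stated widths.

Now take $(u,v)=(1,xb_i)$ with $x>0$ fixed. The $j$-th term of $\tilde u/\Lambda^i$ is

$$\Lambda^{j-i}\min\{1,\ x\Lambda^{1+3(i-j)}\}.$$

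For $j<i$ it is at most $1/\Lambda$. For $j=i$ it tends to $1$. For $j>i$ it is at most $x\Lambda^{1-2(j-i)}\le x/\Lambda$. Thus $\tilde u/\Lambda^i\to1$.

The terms of $\tilde v/\Lambda^i$ are no larger, and its $i$-th term equals $\min\{x,1\}$. Thus $\tilde v/\Lambda^i\to\min\{x,1\}$. By homogeneity and continuity,

$$Z/\Lambda^i\longrightarrow G(1,\min\{x,1\})=g(x).$$

Concavity gives $g(x)>0$. Consequently, the $j$-th term of $f_\Lambda$ tends to $M$ for $j<i$, to $g(x)$ for $j=i$, and to $0$ for $j>i$. This is the limit required in Lemma 1.

On input $(1,0)$ we have $\tilde u=\tilde v=0$, so $f_\Lambda=0$. On input $(1,y)$ with $y\ge b_m$, we have $\tilde u=\tilde v=\sum_j\Lambda^j$. Then $Z\ge M\Lambda^m$ and $f_\Lambda=mM$. Lemma 1 applies. ∎

*Proof of Theorem 2(a).* Let $k=\lceil H/2\rceil$. For odd $H$, start from Lemma 2 with $L=m$. For even $H$, start from Lemma 3 with $L=\lfloor\log_2m\rfloor$. Apply Lemma 4 a total of $k-1$ times. This gives the stated depth and height.

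Each layer is created with width at most $2m+3$ and gains one form in each later application. All widths are therefore at most $2m+k+2$. Since $n\ge H+11\ge2k+10$, this is at most $n-3$. ∎

*Proof of Theorem 2(b).* We first treat powers of two $\nu_1,\dots,\nu_H$, with $A_k$, $B_k$ and $\Phi$ computed from these numbers. We construct a ramp of height at least $\Phi$ with widths at most $C'\nu_h$, where $C'$ depends only on $H$.

Let $k\in[H]$ be the least index with $A_k\ge B_k$, and put $m=\min\{A_{k-1},B_k\}$. Then $A_k\ge\Phi$. Also $B_{k-1}\ge\Phi$: this follows from minimality if $k>1$, and from $B_0\ge A_1$ if $k=1$. Hence

$$\nu_km=\min\{A_k,B_{k-1}\}\ge\Phi.$$

Since $m$ divides both $A_{k-1}$ and $B_k$, there are powers of two $\mu_h\le\nu_h$ with

$$m=\mu_1\cdots\mu_{k-1}=\mu_H\mu_{H-1}\cdots\mu_{k+1}.$$

The partial products of these two factorizations form a single chain under divisibility. They therefore have a common refinement $m=m_1\cdots m_d$ with $d\le H$. In each factorization, every $\mu_h$ is the product of a consecutive, possibly empty, group of the $m_j$.

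Start from $g_{\nu_k}$ and apply Lemma 4 with $m_d,\dots,m_1$, in that order. The result has height $\nu_km$. It has $d$ layers before the original layer and $d$ layers after it, with at most $d+2$ gates per layer. Keep the original layer as layer $k$; its width is at most $\nu_k+1+d$. Merge the other layers according to their groups.

- **For $h<k$,** each layer in the group has one non-copy gate, with $m_j+1$ forms. Each such form involves only one non-copy gate of the next layer. Substitution gives a single gate with at most $\prod(m_j+1)\le2^H\mu_h$ forms, together with copy gates.
- **For $h>k$,** every gate that the group passes on is either a copy of an incoming node or a function of the incoming pair of staircases (or of $u,v$). As in Appendix A, each layer multiplies the number of linear pieces in the ratio of this pair by at most $2m_j+3$. Each such function thus has at most $5^H\mu_h$ pieces. Being concave, homogeneous and nondecreasing, it is a minimum of that many forms.
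- **For an empty group,** insert a layer of copy gates.

The merged circuit has depth $H$ and widths at most $C'\nu_h$.

Finally, put $C_H=C'+3$ and choose powers of two with $\nu_h\le n_h/C_H<2\nu_h$. Then $C'\nu_h\le n_h-3$. Replacing each $n_h$ by $\nu_h$ decreases $\Phi$ by a factor of at most $(2C_H)^H$. ∎

### B.2 Instances for Pay-halfway and Terminate-halfway Contracts

To a profile with expected reward $R\ge0$ and expected cost $c\ge0$, associate the line $\ell(x)=(1-x)R-c$. The *envelope* of a set of profiles is the pointwise maximum of their lines.

**Lemma 5.** *Let $g$ be a ramp of height $M$. Let $\mathcal O\subseteq\mathcal A$ be sets of profiles whose envelopes are both within $1/4$ of $M-g$ on $[0,1]$. Suppose $\mathcal O$ contains a profile of cost zero. If, at some $x\in\mathbb R$, the line of a profile $(R,c)\in\mathcal A$ is at least the envelope of $\mathcal O$, then $\min\{x,1\}R\le5$.*

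*Proof.* The case $x\le0$ is immediate. For $0<x\le1$,

$$xR/2=\ell(x/2)-\ell(x)\le g(x)-g(x/2)+\tfrac12\le\tfrac52.$$

A zero-cost profile $(R_0,0)\in\mathcal O$ is optimal at $1$, so this gives $R_0\le5$. For $x>1$, the inequality $(1-x)R-c\ge(1-x)R_0$ implies $R\le R_0$. ∎

*Proof of Theorems 3 and 4.* Let $g$ be the ramp, and let $G_s$ be the function computed at node $s$.

**From the circuit to a process.** Turn each gate into a state and each form into an action. Choose $\kappa>0$ so that the coefficients of every form sum to at most $1/\kappa$. The input $u$ becomes *failure*, with reward $0$. The input $v$ becomes *success*, with reward $r=\kappa^{-H}$.

Let $\hat F_{a,s'}$ be $\kappa$ times the coefficient of $s'$ in form $a$. Action $a$ sends probability $\hat F_{a,s'}$ to $s'$. Its remaining probability goes to a *dead chain*, which has one state with one free action in each stage $2,\dots,H$ and ends in failure. In stage $H$, the remaining probability goes directly to failure.

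For a node $s$ in layer $h\le H+1$, put $Y_s(\beta)=\kappa^{1-h}G_s(1,\beta)$. At every gate,

$$Y_s=\min_{a\text{ at }s}\sum_{s'}\hat F_{a,s'}Y_{s'}.$$

Give action $a$ at $s$ the cost

$$c_a=\sum_{s'}\hat F_{a,s'}Y_{s'}(1)-Y_s(1).$$

These costs are nonnegative, and each state has an action of cost zero.

The agent's continuation value is $V_s(\beta)=Y_s(1)-Y_s(\beta)$. Indeed, this holds for both outcomes, and dead states have value zero. Inductively,

$$Q_a(\beta)=Y_s(1)-\sum_{s'}\hat F_{a,s'}Y_{s'}(\beta),$$

and maximizing over $a$ gives the formula at $s$.

Call all states, actions and profiles constructed so far *ordinary*. The envelope of the ordinary profiles on $[0,1]$ is $V_{s_0}=M-g$.

**The added action.** Some ordinary profile has welfare $M$. Its reward $R$ satisfies $M\le R\le r$. Add an initial action $a^*$ of cost $r-M$, which leads with certainty along a new *private chain* of free actions to success. Its line satisfies

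$$M-xr\le M-xR\le M-g(x)\qquad(0\le x\le1).$$

Thus the envelope is unchanged, and $\mathrm{WEL}=M$. Call this process $\mathcal P$. Its widths are at most $w_h+2$.

**Standard contracts.** Suppose a contract pays $t_0$ on failure and $t_1$ on success. Define $x$ by $(1-x)r=t_1-t_0$. The agent's utility from a profile is $t_0+\ell(x)$. The principal's profit is $xR-t_0\le xR$, and it is also at most $R$. Lemma 5, with $\mathcal O$ the ordinary profiles and $\mathcal A$ all profiles, gives $\mathrm{Standard}\le5$.

**Halfway contracts.** For a pay-halfway contract, pay $r-M$ at the first private state and nothing elsewhere. For a terminate-halfway contract, terminate all ordinary states of stage 2 and pay $r-M$ on success only.

In both cases, $a^*$ gives the agent utility zero, and no other choice gives more. By the tie-breaking rule, the principal earns at least $M$. Together with (2), this gives $\mathrm{Pay}=\mathrm{Terminate}=M$. ∎

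### B.3 Instance Separating the Two Contracts

*Proof of Theorem 5.* We modify $\mathcal P$ in two steps.

**Adding noise.** Mix each action's transition distribution, with weight $\eta\in(0,1)$, with the uniform distribution on the ordinary states of the next stage. In stage $H$, mix with the uniform distribution on the two outcomes. Keep all action costs. Private states remain reachable only through $a^*$.

There are finitely many profiles, so for small $\eta$ every line moves by at most $1/4$ on $[0,1]$. Fix such an $\eta$. From now on, $(R,c)$ and $\ell$ refer to this noisy process. Lemma 5 still applies, with $\mathcal O$ the profiles that start with an ordinary action. Every profile that starts with $a^*$ has welfare at least $M-1/4$.

There is a number $p>0$ with the following properties, valid also for history-dependent strategies.

- Under every strategy, the probability of visiting any given ordinary intermediate state and then succeeding is at least $p$.
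- Under every strategy that starts with $a^*$, the same holds for each private state.

**Increasing rewards and costs.** Choose $K>1$ with $Krp>M+1$, and raise the success reward to $Kr$. To the cost of each action in stage $H$, add $(K-1)r$ times its success probability. A profile now has reward $KR$ and cost $c+(K-1)R$. Its welfare is still $R-c$.

We restore null actions as follows, for $h=H,H-1,\dots,2$. Let $\gamma_s$ be the least current cost at state $s\in\mathcal S_h$. Subtract $\gamma_s$ from every action at $s$, and add $\sum_sF_{a,s}\gamma_s$ to each action $a$ of stage $h-1$. Costs remain nonnegative, and each profile keeps its expected cost.

Finally, add a free *idle* initial action, leading along a new chain of free actions to failure. The result is a valid process with widths at most $w_h+3$ and $\mathrm{WEL}\le M+1/4$.

**Pay-halfway profit.** Let $s^*$ be the first private state. At $s^*$, pay the new cost of $a^*$ divided by $F_{a^*,s^*}$. Pay nothing elsewhere.

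The agent's maximal utility is zero, and it is attained by $a^*$ followed by null actions. Under that profile the principal receives its whole welfare. Hence $\mathrm{Pay}\ge M-1/4$.

**Terminate-halfway profit.** Consider a contract $(t_0,t_1,\mathcal T)$ with positive profit. The agent's chosen profile is not idle, and it generates positive welfare.

We first show that a non-idle profile that can reach $\mathcal T$ generates negative welfare. In the process without termination, follow that profile until $\mathcal T$ is reached, and use null actions afterward. This strategy has the same cost as the terminated profile. By the choice of $p$, its reward is higher by at least $Krp$. Its welfare is at most WEL, so the terminated profile has welfare at most $M+1/4-Krp<0$.

The chosen profile therefore cannot reach $\mathcal T$. Since it can reach every ordinary state, $\mathcal T$ contains no ordinary state. Thus termination affects neither the chosen profile nor any profile in $\mathcal O$.

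Define $\beta$ by $(1-\beta)Kr=t_1-t_0$, and put $x=K\beta$. An unaffected profile gives the agent utility

$$t_0+(1-\beta)KR-c-(K-1)R=t_0+\ell(x).$$

The chosen profile's line is therefore at least the envelope of $\mathcal O$ at $x$. Its profit is $xR-t_0\le xR$. The profit is also at most its welfare, which is $R-c\le R$. By Lemma 5, the profit is at most $5$. ∎
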